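# Exact retrodiction and limits of out-of-sequence measurement processing in continuous-discrete multiple target tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Fernández and Yi proposed a Bayesian update of the trajectory Poisson multi-Bernoulli mixture filter with an out-of-sequence (OOS) scan. It gives every new born target the same probability of having been present at the OOS time. This paper shows that this probability generally depends on the target state, provides the exact update, and determines how much it can gain. With at most one OOS scan per sampling interval, the expected Kullback-Leibler divergence between the two posteriors is bounded by an explicit entropy, at most one bit per new born target. For all such time stamps and all appearance and disappearance rates, planar Wiener velocity models approach this bound. In a one-target example, the ratio of mean square errors is unbounded. We also consider Gaussian implementations for a target launched from a known point at an unknown time in $d\ge2$ dimensions, with small noise and dense clutter. We obtain the track confirmation threshold of the best $n$-component prior that has bounded mass and is chosen before the measurements. For bounded $n$ and power-law clutter, the critical number of scans is $2d/(d+1)$ times that of the exact update.

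## I. Introduction

A multiple target tracker that collects data from several sensors often receives a scan after it has processed more recent ones. Such a scan is said to be out-of-sequence (OOS). For one target with a linear Gaussian model, it can be incorporated exactly by retrodicting the state to its time stamp and then updating [2]–[4].

With an unknown number of targets, retrodiction must also establish which targets were present at that time. García-Fernández and Yi [1] addressed this question with a continuous-time model of appearances and disappearances [5], [6] and the Poisson multi-Bernoulli mixture (PMBM) posterior on sets of trajectories [7], [8]. Their update is stated to be exact when no sampling interval contains more than one OOS scan. Its Gaussian implementation uses the moment-matched birth density of [5], which was later extended to other dynamic models in [9].

In this paper, we determine how far the update and its implementation can be improved. In both cases, the room for improvement comes from the information that the state of a new born target carries about its appearance time.

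The first contribution is the exact retrodiction step. The transition density in [1, Prop. 3] uses an unconditional probability of presence where a probability conditioned on the trajectory is needed. Consequently, [1, Thm. 4] does not hold as stated, although its PMBM form survives the correction. For the Wiener velocity model, the two transition densities differ at every OOS time. We are not aware of an earlier correction.

The second contribution is the largest possible gain in expected logarithmic loss over the update in [1], with at most one OOS scan per interval. We compute this supremum exactly. It is at most one bit per new born target. We also construct an example in which the gain in mean square error is an unbounded factor.

The third contribution is a lower bound for Gaussian implementations, with a matching construction. In a point-launch scenario with small noise and dense clutter, we find the confirmation threshold for every number of prior components. The bound allows arbitrary means and covariances, provided that they are chosen before the measurements and the expected number of targets is bounded. It therefore also covers reprocessing the scans in their correct order with the Gaussian birth models of [5], [9].

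Limits of trackability in clutter were studied in [10]. Approximation by finite Gaussian location mixtures was studied in [11], whose upper bounds use local moment matching, as does our construction. Our lower bound rests on an inequality in the spirit of Oberlin's affine curvature condition [12], which we prove directly.

Section II reviews the models. Section III gives the exact retrodiction step, and Section IV bounds its gain. Gaussian implementations are analysed in Section V, and Section VI concludes. The proofs are in the appendices.

## II. Background

This section introduces the model and the OOS update of [1].

### A. Multi-target model

Targets appear at the times of a Poisson process with rate $\lambda>0$ and have independent exponential life spans with rate $\mu>0$. The state at appearance is Gaussian with mean $\bar x_a$ and covariance $P_a\succ0$. Each target then moves independently according to
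$$dx=Ax\,dt+L\,d\varpi,$$
where $\varpi$ is a Brownian motion with diffusion matrix $Q_\varpi$. The transition density over a time $t>0$ is $g_t(x|y)=\mathcal N(x;F_ty,Q_t)$, with $Q_t\succ0$. A target that appeared a time $t$ ago, which we call its lag, has density
$$p(x|t)=\mathcal N(x;F_t\bar x_a,P_t),\qquad P_t=F_tP_aF_t^T+Q_t .$$

In the Wiener velocity model, the state consists of a position and a velocity in $\mathbb R^d$. The velocity is a Brownian motion with diffusion matrix $qI_d$, $q>0$.

In each scan, a target with state $x$ is detected with probability $p^D(x)$, in which case it generates a measurement with density $l(\cdot|x)$. Clutter is an independent Poisson point process (PPP).

### B. Sampled trajectories

In-sequence scans have time stamps $t_1<\dots<t_k$. The initial targets, at time $t_0<t_1$, have a PMBM distribution. We write $\mathbf X$ for the set of all trajectories sampled at $t_0,\dots,t_k$.

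Consider an interval $(t_{j-1},t_j)$ of length $\Delta$. A target is *born* at step $j$ if it appears in this interval and is alive at $t_j$. The birth intensity and the expected number of births are [5]
$$\lambda^B(x)=\lambda\int_0^\Delta e^{-\mu t}p(x|t)\,dt,\qquad N=\frac\lambda\mu\left(1-e^{-\mu\Delta}\right).$$

### C. The constant-probability update

Let an OOS scan have time stamp $\tau\in(t_{j-1},t_j)$, and put $\Delta_1=\tau-t_{j-1}$ and $\Delta_2=t_j-\tau$. Retrodiction marks each trajectory with $u=1$ if it is present at $\tau$ and with $u=0$ otherwise. If $u=1$, it also adds the state $y$ at $\tau$. In [1, Prop. 3], trajectories are marked independently as follows.

1. A trajectory absent at steps $j-1$ and $j$ has $u=0$.
2. A trajectory present at both steps has $u=1$, and $y$ follows the Gaussian bridge between the two states.
3. A trajectory that ends at step $j-1$ in state $x$ has $u=1$ with probability $(e^{-\mu\Delta_1}-e^{-\mu\Delta})/(1-e^{-\mu\Delta})$. Then $y$ has density $g_{\Delta_1}(\cdot|x)$.
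4. A trajectory born at step $j$ in state $x$ has $u=1$ with probability
$$\bar\rho=\frac{e^{-\mu\Delta_2}-e^{-\mu\Delta}}{1-e^{-\mu\Delta}}.\tag{1}$$
Then $y$ has a density $p(y|x)$ proportional to
$$b(y,x)=\lambda\,g_{\Delta_2}(x|y)\int_{\Delta_2}^{\Delta}e^{-\mu t}p(y|t-\Delta_2)\,dt.\tag{2}$$

Targets that are present at $\tau$ but at neither end of the interval are called OOS new trajectories. They are added as an independent PPP with expected size $\frac\lambda\mu(1-e^{-\mu\Delta_1})(1-e^{-\mu\Delta_2})$.

The OOS scan is then processed by Bayes' rule, and the information at $\tau$ is marginalised out. We call this procedure, without any Gaussian approximation, the *constant-probability update*.

## III. Exact retrodiction

This section corrects the fourth case. We split the birth intensity according to whether the target appeared after or before $\tau$:
$$b_0(x)=\lambda\int_0^{\Delta_2}e^{-\mu t}p(x|t)\,dt,\qquad b_1(x)=\lambda\int_{\Delta_2}^{\Delta}e^{-\mu t}p(x|t)\,dt.$$

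**Theorem 1.** *The exact retrodiction step is the one in Section II-C with $\bar\rho$ replaced by*
$$\rho(x)=\frac{b_1(x)}{b_0(x)+b_1(x)},\tag{3}$$
*where $x$ is the first state of the trajectory. It maps a PMBM to a PMBM. If each interval contains at most one OOS scan, this step followed by update and marginalisation gives the exact posterior of $\mathbf X$.*

The constant $\bar\rho$ is the average of $\rho(x)$ under the birth density $\lambda^B/N$. The next proposition states when this averaging has no effect.

**Proposition 2.** *The identity $\rho(\cdot)=\bar\rho$ holds for every $\tau$ in the interval if and only if*
$$A\bar x_a=0,\qquad AP_a+P_aA^T+LQ_\varpi L^T=0.\tag{4}$$
*For the Wiener velocity model, it fails for every $\tau$.*

Both results are proved in Appendix A. Condition (4) means that targets appear in a steady state of their dynamics, a case considered in [9, Sec. III-D].

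**Example 3.** Consider the one-dimensional Wiener velocity model with $\bar x_a=(0,1)$, $P_a=\epsilon^2I_2$, $q=\epsilon^2$ and $\Delta_1=\Delta_2=1$. As $\epsilon\to0$, the position at birth reveals the lag. Thus $\rho(x)\to0$ for $x=(0.5,1)$, and $\rho(x)\to1$ for $x=(1.5,1)$. For small $\mu$, (1) gives both targets a probability close to $1/2$. ◇

With linear Gaussian measurements and a constant probability of detection, the model of a target is linear Gaussian given its appearance time. Exact hypothesis weights can therefore be obtained by integrating Kalman filter likelihoods over this one scalar variable.

## IV. Gain over the constant-probability update

We measure the gain in logarithmic loss in Section IV-A and in mean square error in Section IV-B.

### A. Logarithmic loss

Let $\mathcal J$ index the intervals that contain an OOS scan, and suppose that each contains only one. Let $f$ be the exact posterior of $\mathbf X$ given all scans, and let $\tilde f$ be the density computed with the constant-probability update. We define
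$$\mathcal L=\mathrm E\big[D(f\,\|\,\tilde f)\big],$$
where $D$ is the Kullback-Leibler divergence (KLD) and the expectation is under the true model. The exact posterior minimises the expected logarithmic loss. Hence, $\mathcal L$ is the largest gain in this loss available to any algorithm.

For interval $j$, let $N_j$ and $\bar\rho_j$ be the quantities in Section II. Let $\mathcal I_j$ be the mutual information between the mark $u$ and the first state of one target born at step $j$. The binary entropy function is denoted by $h$.

**Theorem 4.** *Fix $\lambda$, $\mu$ and any time stamps with at most one OOS scan per interval. For every model in Section II,*
$$\mathcal L\le\sum_{j\in\mathcal J}N_j\mathcal I_j\le\sum_{j\in\mathcal J}N_j\,h(\bar\rho_j).\tag{5}$$
*The last expression is the supremum of $\mathcal L$. This remains true if we only allow planar Wiener velocity models with diagonal $P_a$, isotropic Gaussian position measurements, $p^D=1$, no clutter and no initial targets.*

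The proof is in Appendix B. As $h\le\log2$, no algorithm gains more than one bit per target born in an interval with an OOS scan. In the models that approach the bound, targets cross a long straight border at a known speed. The sensor resolves different targets, but not their motion between scans.

**Example 5.** The simulations in [1] use $q=0.2$, $P_a=\mathrm{diag}(50^2,50^2,1,1)$ and mean velocity $(3,0)$, in SI units. The formula for the KLD between Gaussians gives $D(p(\cdot|t)\|p(\cdot|0))\le0.023\,t^2$ for $t\le1$. Since $u$ is a function of the lag $t$, an interval of one second has
$$\mathcal I_j\le \mathrm E\big[D(p(\cdot|t)\|p(\cdot|0))\big]<0.008\ \text{nats}.$$
The correction is thus small for the broad appearance density used in [1]. ◇

### B. Mean square error

There is no corresponding bound on the ratio of mean square errors. For small $\delta>0$, consider the one-dimensional Wiener velocity model with
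$$t_0=0,\quad t_1=1,\quad\tau=1-\delta,\quad\mu=1,\quad\lambda=\delta^3,\quad q=\delta^6 .$$
A target appears with position $a$ and velocity $a+\delta^3\xi$, where $a$ and $\xi$ are independent standard Gaussians. Position is measured with noise variance $\delta^6$ and $p^D=1$. There is no clutter and there are no initial targets.

Let $\mathcal E$ be the event that the in-sequence scan has one measurement and the OOS scan has at most one. On $\mathcal E$, there is exactly one target at $t_1$. We denote its state by $x$.

**Proposition 6.** *Let $\hat x$ and $\tilde x$ be the means of $x$ under $f$ and $\tilde f$. There are constants $c,C>0$ such that, for small $\delta$,*
$$\mathrm E\big[|x-\hat x|^2\,\big|\,\mathcal E\big]\le C\delta^3,\qquad \mathrm E\big[|x-\tilde x|^2\,\big|\,\mathcal E\big]\ge c\,\delta .$$

The proof is in Appendix C. An empty OOS scan shows that the target has only just appeared, which nearly determines its velocity. The constant-probability update leaves the target's density unchanged after such a scan.

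## V. Limits of Gaussian implementations

This section shows that the Gaussian approximation of the births can decide whether a target is found at all.

### A. Scenario

We fix $d\ge2$, $K\ge2$, $\lambda$, $\mu$ and a constant $p^D\in(0,1]$. There are no targets at time $0$. In-sequence scans have time stamps $2,\dots,K$, and an OOS scan has time stamp $1$. Targets follow the Wiener velocity model with
$$\bar x_a=0,\qquad P_a=\mathrm{diag}(\epsilon^2I_d,I_d),\qquad q=\epsilon^2 .$$
Position is measured with Gaussian noise of covariance $\epsilon^2I_d$. Clutter has constant intensity $\kappa$ on a ball centred at the origin. We consider any sequence of such models in which $\epsilon\to0$, $\kappa\to\infty$ and the radius of the ball tends to infinity.

Let $\mathcal G$ be the event that exactly one target is ever detected, and that it is detected in all $K$ scans. Its probability is a positive constant. On $\mathcal G$, we denote the measurements of this target by $Y=(Y_1,\dots,Y_K)$.

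### B. Implementations of order $n$

The trajectories sampled at times $1,\dots,K$ form a PPP. An *implementation of order $n$* replaces its intensity, for each pair of start and end times, by a mixture of at most $n$ Gaussians. It then applies Bayes' rule without further approximation.

The mixtures may depend on all model parameters and time stamps, but not on the measurement values. Their total mass must remain bounded along the sequence, while $n$ may vary. Order $n=\infty$ allows any intensity with bounded mass, including the exact one.

With its hypothesis reduction and windowing approximations switched off, the Gaussian implementation in [1, Sec. V] has order one. So does in-order reprocessing with the birth fits of [5], [9].

The *grid implementation with $m$ cells* divides the lag at time $1$, which lies in $[0,1]$, into $m$ equal cells. In each cell, it keeps the mass and fits one Gaussian by moment matching. Trajectories that start later receive one moment-matched Gaussian. This implementation has order $m$.

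### C. Confirmation threshold

We consider two posterior probabilities computed by an implementation:

- $r^-$ is the probability that at least one of $Y_1,\dots,Y_K$ was generated by a target.
- $r^+$ is the probability that they were all generated by the same target, and that no other target was detected in all $K$ scans.

**Theorem 7.** *In the scenario of Section V-A, let*
$$m=\min\{n,1/\epsilon\},\qquad \Theta=\frac{m^{d-1}}{\kappa^K\,\epsilon^{(K-2)d}}.\tag{6}$$
*The following limits hold in probability, conditionally on $\mathcal G$.*

1. *If $\Theta\to0$, then $r^-\to0$ for every implementation of order $n$.*
2. *If $\Theta\to\infty$, then $r^+\to1$ for the grid implementation with $\lfloor m\rfloor$ cells. When $n=\infty$, the same holds for the exact update.*

The proof is in Appendix E. The first two measurements of the target are almost collinear with the launch point, so the pair lies near the cone $\{(tv,v)\}$ after a linear change of coordinates. The following lemma, proved in Appendix D, limits how well one Gaussian can follow this cone.

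**Lemma 8.** *Let $d\ge2$, and let $t$ be a real random variable with density at most $p_{\max}$. Given $t$, let $\zeta\in\mathbb R^{2d}$ be Gaussian with covariance $\Sigma_t\succeq E_tE_t^T$, where $E_t=[tI_d,\ I_d]^T$. Then every Gaussian density $\phi$ on $\mathbb R^{2d}$ satisfies*
$$\mathrm E\big[\phi(\zeta)^{1/d}\big]\le d\,p_{\max}/2 .$$

For $K=2$, Theorem 7 shows that a bounded number of components fails at every diverging clutter intensity. The exact update succeeds whenever $\kappa=o(\epsilon^{-(d-1)/2})$. In the plane, and within this range, the critical number of components has order $\kappa^2$.

For longer tracks, take $\kappa=\epsilon^{-\gamma}$ with $0<\gamma<d$, and $n=\lceil\epsilon^{-\nu}\rceil$ with $0\le\nu\le1$. By (6), confirmation fails for $K<K^*$ and is achievable for $K>K^*$, where
$$K^*=\frac{2d-(d-1)\nu}{d-\gamma}.\tag{7}$$
Any bounded order corresponds to $\nu=0$, and the exact update to $\nu=1$. Their critical values differ by the factor $2d/(d+1)$.

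**Example 9.** Let $d=2$ and $\gamma=1.65$. As $\epsilon\to0$, the exact update confirms the target with 9 scans. Every implementation of bounded order still regards all its measurements as clutter after 11 scans. ◇

## VI. Conclusions

Exact retrodiction of a new born target requires a probability of presence that depends on its state. With this correction, the OOS update of [1] is exact for at most one OOS scan per interval and retains its PMBM form. The largest gain in expected logarithmic loss is the entropy in (5), whereas the gain in mean square error can be an unbounded factor.

For the point-launch scenario, we have also determined the confirmation threshold for every number of Gaussian prior components. A uniform grid of appearance times attains it. The lower bound does not cover mixtures fitted after seeing the measurements, which are therefore a natural direction for practical implementations.

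## Appendix A

This appendix proves the results in Section III. We use the marking theorem [13]: independently marking a PPP with a probability kernel gives a PPP whose intensity is the original intensity times the kernel.

### A. Proof of Theorem 1

The targets that appear after $t_0$, with their paths and life spans, form a PPP. Those born at step $j$ have lag intensity $\lambda e^{-\mu t}$ on $(0,\Delta)$. Let $\Gamma(\cdot|x)$ be the law of the trajectory after $t_j$ given its first state $x$. By the Markov property and the exponential life span, this law does not depend on the earlier history.

A target with lag $t<\Delta_2$ has $u=0$. A target with lag $t>\Delta_2$ has $u=1$, and $(y,x)$ has density $p(y|t-\Delta_2)g_{\Delta_2}(x|y)$. Integrating over $t$, the marked trajectories form a PPP with intensity $b_0(x)\Gamma(\cdot|x)$ for $u=0$ and $b(y,x)\Gamma(\cdot|x)$ for $u=1$.

The Chapman-Kolmogorov equation gives $\int b(y,x)\,dy=b_1(x)$. Therefore,
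$$b_0(x)=\lambda^B(x)\,(1-\rho(x)),\qquad b(y,x)=\lambda^B(x)\,\rho(x)\,p(y|x).$$
A PPP is determined by its intensity. The marking theorem thus shows that, given the sampled trajectories, the marks are independent and follow (3) and (2).

Case 1 is immediate, and case 2 follows from the Markov property. In case 3, the remaining life span is independent of the motion, so it has a truncated exponential law whatever the state is. The OOS new trajectories are a restriction of the PPP to a set disjoint from the sampled targets, and are independent of them. These parts of [1] are unchanged.

Given $\mathbf X$, the in-sequence measurements carry no information on the marks. The Markov property also makes the marks and OOS new trajectories of different intervals conditionally independent. The same kernel is therefore valid after OOS scans from other intervals have been processed, and marginalisation loses nothing needed later.

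Finally, independent marking preserves both PPPs and Bernoulli processes. Adding an independent PPP then gives a PMBM, as in the proof of [1, Thm. 4]. ∎

### B. Proof of Proposition 2

The identity $\rho(\cdot)=\bar\rho$ is equivalent to
$$\int_0^{\Delta_2}e^{-\mu t}p(x|t)\,dt=\frac{\lambda^B(x)}N\int_0^{\Delta_2}e^{-\mu t}\,dt\quad\text{for all }x.$$
By differentiation, this holds for all $\Delta_2\in(0,\Delta)$ if and only if $p(\cdot|t)$ is constant in $t$. Its mean has derivative $AF_t\bar x_a$, and its covariance has derivative $AP_t+P_tA^T+LQ_\varpi L^T$. They are constant exactly when (4) holds.

For the Wiener velocity model, the second moment of the velocity at lag $t$ is a constant plus $dqt$. It is strictly larger under the normalised $b_1$ than under the normalised $b_0$. Hence, $b_0$ and $b_1$ are not proportional for any $\tau$. ∎

## Appendix B

This appendix proves Theorem 4. We use the chain rule for the KLD, the data processing inequality, and lower semicontinuity of the KLD under weak convergence of both arguments [14]. We write $O_P(a)$ for a random quantity whose ratio to $a$ is bounded in probability.

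### A. Upper bound

Let $\mathbf Z$ collect all scans. Let $\mathbb P$ be the true joint law of $\mathbf X$, the marks, the OOS new trajectories and $\mathbf Z$. Let $\tilde{\mathbb P}$ be the law obtained by using (1) instead of (3). Then $f$ and $\tilde f$ are the conditional densities of $\mathbf X$ given $\mathbf Z$ under these two laws.

By Theorem 1,
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\prod_{j\in\mathcal J}\ \prod_{\text{born at }j}\left(\frac{\rho_j(x)}{\bar\rho_j}\right)^{u}\left(\frac{1-\rho_j(x)}{1-\bar\rho_j}\right)^{1-u}.\tag{8}$$
The logarithm of one factor has mean $\mathcal I_j$, and interval $j$ contributes $N_j$ factors on average. Thus $D(\mathbb P\|\tilde{\mathbb P})=\sum_jN_j\mathcal I_j$. The chain rule and data processing give
$$\mathcal L=D(\mathbb P_{\mathbf X,\mathbf Z}\|\tilde{\mathbb P}_{\mathbf X,\mathbf Z})-D(\mathbb P_{\mathbf Z}\|\tilde{\mathbb P}_{\mathbf Z})\le\sum_jN_j\mathcal I_j.\tag{9}$$
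As $u$ is Bernoulli with parameter $\bar\rho_j$, we have $\mathcal I_j\le h(\bar\rho_j)$.

### B. Sharpness

We order the state as $(p_1,p_2,v_1,v_2)$ and take
$$\bar x_a=(0,0,1,0),\qquad P_a=\mathrm{diag}(\epsilon^2,\sigma^4,\epsilon^2,\epsilon^2),\qquad q=\epsilon^2 .$$
The measurement noise covariance is $\sigma^2I_2$. We first fix $\epsilon$ and let $\sigma\to\infty$.

We realise $\tilde{\mathbb P}$ by generating the true process and redrawing the marks in case 4. Under both laws, each target then has a position at appearance, denoted by $a$.

*Step 1: every sampled position of a target is $a+O_P(1)$.* For true positions, the law of the displacement from $a$ does not involve $\sigma$. It remains to consider a redrawn $y$.

The density $p(y|x)$ is a mixture, over $t\in[\Delta_2,\Delta]$, of the Gaussian conditional densities of $y$ given $x$ at lag $t$. At lag $t$, the unconditional mean and covariance of $y-x$ are bounded uniformly in $t$ and $\sigma$. Gaussian conditioning and $P_t\succeq F_tP_aF_t^T$ yield
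$$\mathrm E\big[|y-x|^2\,\big|\,x,t\big]\le C\big(1+|P_t^{-1/2}(x-F_t\bar x_a)|^2\big)\le C\big(1+|P_a^{-1/2}(F_t^{-1}x-\bar x_a)|^2\big).$$
For $x$ drawn from the birth density, the supremum over $t$ of the last expression is $O_P(1)$. Indeed, the only coordinate that grows is the second position, which is $O_P(\sigma^2)$ and is divided by $\sigma^2$.

*Step 2: $D(\mathbb P_{\mathbf Z}\|\tilde{\mathbb P}_{\mathbf Z})\to0$.* Modify both models by centring every measurement of a target at its position $a$. By Step 1, this shifts a tight number of Gaussians of standard deviation $\sigma$ by $O_P(1)$. Each law of $\mathbf Z$ therefore changes by $o(1)$ in total variation.

The two modified laws coincide. In both, $a$ is independent of the times at which the target is present. Also, its mark at birth is Bernoulli with parameter $\bar\rho_j$, independently of its later presence. Hence, the total variation distance between $\mathbb P_{\mathbf Z}$ and $\tilde{\mathbb P}_{\mathbf Z}$ tends to zero. It follows that $\log^+(d\mathbb P_{\mathbf Z}/d\tilde{\mathbb P}_{\mathbf Z})\to0$ in $\mathbb P$-probability.

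Every birth produces an in-sequence measurement. By (8), this positive logarithm is at most a constant times the number of in-sequence measurements. That number is integrable, and its law does not depend on $\sigma$. Uniform integrability proves the step.

*Step 3: the joint KLD.* For a trajectory born at step $j\in\mathcal J$, we define two functions of $(\mathbf X,\mathbf Z)$:

- $e$ indicates that its first position coordinate at birth exceeds $\Delta_2$ for that interval.
- $\hat u$ indicates that the OOS scan of that interval has a point within distance $\sigma^{3/2}$ of its position at birth.

Measurement errors are $O_P(\sigma)$. The second coordinates of the appearance positions are independent Gaussians with standard deviation $\sigma^2$. By Step 1, under both laws, $\hat u=u$ for all these trajectories with probability tending to one.

Let $\pi_j(e,u)$ be the true joint law of $(e,u)$, which does not depend on $\sigma$. The counts of trajectories with each value of $(j,e,\hat u)$ converge in law to independent Poisson variables. Their means are $N_j\pi_j(e,u)$ under $\mathbb P$ and $N_j\pi_j(e)\pi_j(u)$ under $\tilde{\mathbb P}$. Data processing, lower semicontinuity, Step 2 and (9) give
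$$\liminf_{\sigma\to\infty}\mathcal L\ge\sum_{j\in\mathcal J}N_j\sum_{e,u}\pi_j(e,u)\log\frac{\pi_j(e,u)}{\pi_j(e)\pi_j(u)} .$$

As $\epsilon\to0$, the first position coordinate at birth converges in probability to the lag. Thus $e=u$ with probability tending to one, and the inner sum tends to $h(\bar\rho_j)$. ∎

## Appendix C

This appendix proves Proposition 6. We first condition on the in-sequence scan having one measurement $z$.

The lag $t$ of the target has density proportional to $e^{-t}$ on $(0,1)$, and $u=0$ exactly when $t<\delta$. Uniformly in $t$, we have $z=(1+t)a+O(\delta^3)$ and $v=a+O(\delta^3)$ in $L^2$, where $v$ is the velocity at $t_1$. The number of OOS new trajectories is independent and Poisson with mean at most $\delta^4$. Hence, $\mathcal E$ has conditional probability tending to one.

Consider the estimator that returns $(z,z)$ if the OOS scan is empty, and $(z,(z-z')/\delta)$ if it is $\{z'\}$. The event $\mathcal E$ splits into three cases.

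| Case | Probability | Mean square error |
|---|---|---|
| $u=0$, no OOS new trajectory | of order $\delta$ | $O(\delta^2)$ |
| $u=1$, no OOS new trajectory | at most $1$ | $O(\delta^4)$ |
| $u=0$, one OOS new trajectory | $O(\delta^5)$ | $O(\delta^{-2})$ |

The total error is $O(\delta^3)$. Since $\mathcal E$ is determined by the measurements, the exact posterior mean does at least as well on $\mathcal E$.

In the first case, the OOS scan is empty. Under (1), its likelihood does not depend on $x$, so $\tilde x$ is the mean of $x$ given the in-sequence scan alone. As $\delta\to0$, the velocity component of this mean converges to $z\psi(z)$ uniformly on $[1,2]$, where
$$\psi(z)=\frac{\int_0^1(1+t)^{-1}e^{-t}\,\mathcal N(z;0,(1+t)^2)\,dt}{\int_0^1e^{-t}\,\mathcal N(z;0,(1+t)^2)\,dt}.$$
The function $\psi$ is continuous and strictly less than one.

Conditionally on the first case, $(z,v)$ converges in law to $(a,a)$. The velocity error therefore exceeds a positive constant with conditional probability bounded away from zero. This case has probability of order $\delta$, which proves the lower bound. ∎

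## Appendix D

This appendix proves Lemma 8.

### A. A determinant inequality

For a real $2d\times2d$ matrix $J\succ0$, let $G(t)=E_t^TJE_t$. We claim that
$$\int_{\mathbb R}\det G(t)^{-1/d}\,dt\le\pi\,(\det J)^{-1/(2d)}.\tag{10}$$

Write $J$ in $d\times d$ blocks. A congruence by $\mathrm{diag}(J_{11}^{-1/2},J_{11}^{-1/2})$ multiplies both sides of (10) by $(\det J_{11})^{1/d}$, so we can assume $J_{11}=I_d$. With $B=J_{12}$ and $S=J_{22}-B^TB\succ0$, we have
$$G(t)=(tI_d+B)^T(tI_d+B)+S,\qquad\det S=\det J .$$

Take a complex Schur decomposition $B=UTU^*$ and a Cholesky decomposition $U^*SU=R^*R$. Both $T$ and $R$ are upper triangular, and $R_{ii}>0$. Then $\det G(t)$ is the Gram determinant of the columns of
$$\begin{bmatrix}tI_d+T\\R\end{bmatrix}.$$
This determinant is the product of the squared distances of each column from the span of the preceding ones. The columns before column $i$ vanish in rows $i$ and $d+i$. Therefore,
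$$\det G(t)\ge\prod_{i=1}^d\big((t+\mathrm{Re}\,T_{ii})^2+R_{ii}^2\big).$$
By Hölder's inequality, the integral in (10) is at most $\prod_i(\pi/R_{ii})^{1/d}$. This proves (10), as $\prod_iR_{ii}^2=\det J$.

### B. Proof of Lemma 8

Let $\phi$ have mean $\bar\zeta$ and covariance $P$, and put $J=P^{-1}/d$. Then
$$\phi(\zeta)^{1/d}=\frac d{2\pi}(\det J)^{1/(2d)}\exp\left(-\tfrac12(\zeta-\bar\zeta)^TJ(\zeta-\bar\zeta)\right).$$
Given $t$, the mean of the exponential is at most
$$\det\big(I_{2d}+J^{1/2}\Sigma_tJ^{1/2}\big)^{-1/2}\le\det\big(I_d+G(t)\big)^{-1/2}\le\det G(t)^{-1/d}.$$
The first inequality uses $\Sigma_t\succeq E_tE_t^T$ and Sylvester's determinant identity. The second uses $d\ge2$ and $\det(I_d+G)\ge\max\{1,\det G\}$. Averaging over $t$ and applying (10) completes the proof. ∎

## Appendix E

This appendix proves Theorem 7. All probabilities are conditional on $\mathcal G$, and constants do not depend on $\epsilon$, $\kappa$ or $n$. We write $[K]=\{1,\dots,K\}$.

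The target measurements are
$$Y_i=(s+i-1)V+\epsilon\,\eta_i,\qquad i\in[K].\tag{11}$$
The lag $s$ at time $1$ has density proportional to $e^{-\mu s}$ on $[0,1]$, and $V$ is an independent standard Gaussian. Given $s$, the vector $\eta$ is a zero-mean Gaussian, independent of $V$, with covariance between $I_{Kd}$ and $CI_{Kd}$. Clutter is independent of $Y$.

### A. Posterior on associations

For a non-empty $\mathcal S\subseteq[K]$, let $W_{\mathcal S}$ be the implementation's intensity of measurement tuples from targets detected exactly at the times in $\mathcal S$. It has bounded mass. For finite $n$, it is a mixture of at most $K^2n$ Gaussians.

A *track* is a tuple $z_{\mathcal S}$ with one received measurement from each scan in $\mathcal S$. Its weight is $W_{\mathcal S}(z_{\mathcal S})/\kappa^{|\mathcal S|}$. A *hypothesis* is a family of disjoint tracks, with all other measurements regarded as clutter. Its weight is the product of its track weights.

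With probability tending to one, all $Y_i$ lie in the clutter region. Under the implementation's prior, the tuples for different $\mathcal S$ and the clutter are independent PPPs. The posterior probability of a hypothesis is then its weight divided by the sum $\Xi$ of all hypothesis weights.

Deleting a given track is an injective map on the hypotheses that contain it. Thus, the posterior probability of a track is at most its weight.

Let $U_{\mathcal S}$ be the total weight of the tracks that contain $Y_i$ exactly for $i\in\mathcal S$, possibly together with clutter points. We obtain
$$r^-\le\sum_{\mathcal S}U_{\mathcal S}.\tag{12}$$

Let $\Xi_0$ be the total weight of the hypotheses whose tracks contain only clutter. The true track has posterior probability $U_{[K]}\Xi_0/\Xi$. Dropping disjointness constraints on the clutter points gives
$$\Xi\le\Xi_0\sum_{\mathcal F}\prod_{\mathcal S\in\mathcal F}U_{\mathcal S},\tag{13}$$
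where $\mathcal F$ ranges over all families of disjoint non-empty subsets of $[K]$, including the empty family.

### B. Upper bounds on the weights

Define
$$\alpha=\frac1{\kappa\epsilon^d},\qquad\Theta_0=m^{d-1}\epsilon^{2d}\le\epsilon^{d+1},\qquad\Theta_j=\Theta_0\alpha^j,$$
so that $\Theta_K=\Theta$. We show that every implementation of order $n$ satisfies
$$U_{\mathcal S}=O_P(1/\kappa)\ \text{ if }|\mathcal S|=1,\qquad U_{\mathcal S}=O_P(\Theta_{|\mathcal S|})\ \text{ if }|\mathcal S|\ge2.\tag{14}$$

Let $\overline W_{\mathcal S}$ be the sum of the marginals on $\mathcal S$ of all $W_{\mathcal S'}$ with $\mathcal S'\supseteq\mathcal S$. It has bounded mass and at most $Cn$ components. Averaging over the clutter gives
$$\mathrm E[U_{\mathcal S}\,|\,Y]\le\kappa^{-|\mathcal S|}\,\overline W_{\mathcal S}(Y_{\mathcal S}).$$
By Markov's inequality, it suffices to bound $\overline W_{\mathcal S}(Y_{\mathcal S})$ in probability.

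If $\mathcal S=\{i\}$, the density of $Y_i$ given $s\ge\theta$ is at most $C\theta^{-d}$. As $\Pr(s<\theta)\le C\theta$, we obtain $\overline W_{\mathcal S}(Y_i)=O_P(1)$.

If $|\mathcal S|\ge2$, choose $i<j$ in $\mathcal S$. Owing to the measurement noise, the remaining entries of $Y_{\mathcal S}$ have conditional density at most $\epsilon^{-(|\mathcal S|-2)d}$ given $(Y_i,Y_j)$. Put
$$\zeta=(\zeta_1,\zeta_2)=\Big(Y_i,\frac{Y_j-Y_i}{j-i}\Big),\qquad t=s+i-1 .$$
Let $W'$ be the marginal of $\overline W_{\mathcal S}$ on $\{i,j\}$, expressed in these coordinates. Then
$$\mathrm E\big[\overline W_{\mathcal S}(Y_{\mathcal S})\,\big|\,\zeta\big]\le C\epsilon^{-(|\mathcal S|-2)d}\,W'(\zeta).$$
It remains to prove $W'(\zeta)=O_P(m^{d-1})$, which we do through two bounds. By (11), given $t$, $\zeta$ is $E_tV$ plus independent zero-mean Gaussian noise with covariance between $c\epsilon^2I_{2d}$ and $C\epsilon^2I_{2d}$.

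*First bound.* For finite $n$, write $W'=\sum_lw_l\phi_l$. Subadditivity of the $d$-th root, Lemma 8 and Hölder's inequality give
$$\mathrm E\big[W'(\zeta)^{1/d}\big]\le C\sum_lw_l^{1/d}\le Cn^{1-1/d}.$$
Hence, $W'(\zeta)=O_P(n^{d-1})$.

*Second bound.* Given $t$, the covariance of $\zeta$ has determinant at least $c\epsilon^{2d}$. The covariance of $\zeta_1-t\zeta_2$ is at most $C\epsilon^2I_d$. The unconditional density of $\zeta$ is therefore at most
$$C\epsilon^{-d}\int_{\mathbb R}\exp\left(-\frac{|\zeta_1-t\zeta_2|^2}{C\epsilon^2}\right)dt\le\frac{C\epsilon^{1-d}}{|\zeta_2|}.$$
It follows that $\mathrm E[W'(\zeta)\mathbf 1\{|\zeta_2|\ge\theta\}]\le C\epsilon^{1-d}/\theta$, while $\Pr(|\zeta_2|<\theta)\le C\theta^d$. Hence, $W'(\zeta)=O_P(\epsilon^{1-d})$ for every order, including $n=\infty$. This proves (14).

### C. Proof of part 1

The sequence $\Theta_j$ is geometric, so $\Theta_j\le\max\{\Theta_0,\Theta\}\to0$ for $0\le j\le K$. Equations (12) and (14) give $r^-\to0$.

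### D. Proof of part 2

We can assume that $m$ is an integer, since rounding changes $\Theta$ by a bounded factor. As $\Theta\to\infty$ and $\Theta_0\to0$, we have $\alpha\to\infty$.

*Competing hypotheses.* Consider a family $\mathcal F\ne\{[K]\}$ in (13). By (14), its product is:

- $O_P(1)$ if it has no set of size at least two;
- $O_P(\Theta/\alpha)$ if it has exactly one such set;
- $O_P(\Theta_0\Theta)$ if it has more than one.

All of these are negligible relative to $\Theta$. Put $\upsilon=m^{1-d}\epsilon^{(K-2)d}$, so that $\Theta=1/(\kappa^K\upsilon)$. The posterior probability of the true track tends to one provided that
$$1/W_{[K]}(Y)=O_P(\upsilon).\tag{15}$$

*Grid implementation.* Let $s_l$ be the left end of cell $l$, and put $\vartheta_l=s_l/(1+s_l)\in[0,1/2]$. The linear map
$$z\mapsto\Big(z_2,\ \ z_1-\vartheta_lz_2,\ \ (z_{i+1}-2z_i+z_{i-1})_{i=2}^{K-1}\Big)\tag{16}$$
has determinant $\pm1$. Apply it to $Y$, given that $s$ lies in cell $l$. By (11) and $\epsilon\le1/m$, the three groups of coordinates have second moments $O(1)$, $O(m^{-2})$ and $O(\epsilon^2)$.

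By Hadamard's inequality, the Gaussian $\phi_l$ with the same moments has peak value at least $cm^d\epsilon^{-(K-2)d}$. Its weight in $W_{[K]}$ is at least $c/m$. Thus
$$W_{[K]}(Y)\ge c\,\upsilon^{-1}e^{-\chi/2},$$
where $\chi$ is the squared Mahalanobis norm of $Y$ under $\phi_l$. Moment matching gives $\mathrm E[\chi]=Kd$, which proves (15).

*Exact update.* For $T\ge1$, let $\Omega_T$ be the set of tuples $z$ such that:

- $|z_2|\le T$;
- $z_1$ is within distance $T/m$ of the segment from $0$ to $z_2/2$;
- every second difference in (16) has norm at most $T\epsilon$.

Its volume is at most $C_T\upsilon$, where $C_T$ depends on $T$. The moment bounds above and Chebyshev's inequality show that the law of $Y$, and each $\phi_l$, put mass at most $C/T^2$ outside $\Omega_T$.

For the exact update, $W_{[K]}$ is a fixed positive multiple of the density of $Y$. Therefore,
$$\Pr\big(W_{[K]}(Y)\le\theta/\upsilon\big)\le C/T^2+C\,C_T\,\theta .$$
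Taking $T$ large and then $\theta$ small proves (15).

*False tracks.* A second track of length $K$ that coexists with the true one consists only of clutter. The probability that any clutter tuple lies in $\Omega_T$ is at most $C_T\kappa^K\upsilon=C_T/\Theta\to0$. For both implementations, the clutter tuples outside $\Omega_T$ have expected total weight at most
$$\int_{\Omega_T^c}W_{[K]}(z)\,dz\le C/T^2 .$$
As $T$ is arbitrary, the total weight of these false tracks tends to zero in probability, and so does their total posterior probability. Hence, $r^+\to1$. ∎
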